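\documentclass[12pt]{amsart}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\tM}{\tilde M}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\title[Lipschitz latent dynamics]{Autoencoding with Lipschitz Latent Dynamics:\\ Rigidity and a Sharp Growth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Let $M\subset\R^n$ be a closed $m$-dimensional ``data manifold''. If a covering map $\R^m\to M$ is used as a ``decoder'', then every smooth flow on $M$ is represented for all time by a locally Lipschitz ``latent'' vector field on $\R^m$. We ask when the latent fields can be globally Lipschitz, as those computed by standard neural networks are. For $m\geq 3$, $m\neq 4$, this is possible exactly when $M$ is covered by a torus, and the obstruction is already present in one trajectory of one flow. We also determine how slowly the latent Lipschitz constants can grow. If $M$ is smoothly covered by $\R^m$ and $\pi_1(M)$ is not virtually abelian, then a nondecreasing bound of order $K(R)$ on balls of radius $R$ can be achieved if and only if $\int^\infty dR/(RK(R))<\infty$.
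\end{abstract}

\maketitle

\centerline{{\sc keywords:} autoencoders, latent dynamics, Lipschitz vector fields, growth of groups}

\section{Introduction}

A latent model of a dynamical system has three parts. An encoder $E$ turns an observation into a short list of numbers, a differential equation $\dot y=g(y)$ advances these numbers, and a decoder $D$ turns the result into a prediction. Usually $g$ is a feedforward network with an activation such as $\tanh$ or ReLU. Whatever its size and weights, such a network is \emph{globally} Lipschitz. It is therefore natural to ask which systems have an exact latent model, in their intrinsic dimension, with a globally Lipschitz vector field.

Without the Lipschitz requirement, exact models were constructed by Kvalheim and Sontag \cite[Thm~4]{KS25}, following their work on static autoencoders \cite{KS24}. Suppose that the data lie on a closed $m$-manifold $M$ having a smooth covering map $D\colon\R^m\to M$. Every smooth vector field $f$ on $M$ lifts to a complete, locally Lipschitz field $g$ on $\R^m$, and the two flows are intertwined by $D$:
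\begin{equation}\label{eq:lift}
D\circ\Phi_g^t=\Phi_f^t\circ D\qquad (t\in\R).
\end{equation}
With a local section of $D$ as encoder, one obtains
\begin{equation}\label{eq:repro}
D\circ\Phi_g^t\circ E(x)=\Phi_f^t(x)\qquad (x\in U,\ t\geq 0)
\end{equation}
on an open set $U\subset M$ whose complement has arbitrarily small measure. There is a great deal of freedom here, since $D$ can be composed with any change of latent coordinates. One might expect to use this freedom to make $g$ globally Lipschitz.

We show that this is rarely possible. Suppose that $m\geq3$ and that $\pi_1(M)$ is not virtually abelian, that is, it has no abelian subgroup of finite index. Then some smooth flow on $M$ has a trajectory that no globally Lipschitz latent equation reproduces. This holds even if the covering map is only continuous and is chosen with that trajectory in view (Theorem~\ref{th:traj}). For $m\neq4$ it follows that a fixed autoencoder with latent space $\R^m$ can represent all flows by globally Lipschitz fields exactly when $M$ is covered by a torus (Corollary~\ref{co:torus}).

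We also measure the failure. For $m\geq 2$ and $\pi_1(M)$ not virtually abelian, the Lipschitz constants of the lifts \eqref{eq:lift} on balls of radius $R$ can all be made $O(K(R))$, for a nondecreasing $K\geq1$, if and only if
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{dR}{R\,K(R)}<\infty
\end{equation}
(Theorems~\ref{th:osgood} and~\ref{th:flex}). Thus growth of order $\log R$ cannot be achieved, while growth of order $(\log R)^{1+\varepsilon}$ always can. The threshold is the same for a surface of genus two, a non-toral nilmanifold, and a hyperbolic manifold of any dimension.

The closest earlier results belong to quasiconformal geometry. By a theorem of Varopoulos \cite[pp.~146--147]{VSC}, a closed $m$-manifold receiving a nonconstant quasiregular map from $\R^m$ has a fundamental group of polynomial growth of degree at most $m$. Luisto and Pankka \cite{LP} showed that this group is virtually $\Z^m$ in the aspherical case, and Manin and Prywes \cite{MP} that it is always virtually abelian. Integral conditions like \eqref{eq:osgood} are classical for maps of unbounded distortion; see \cite{Zo,HP}. Those results assume control of the distortion of the map. In our limitation theorems the decoder has no regularity beyond continuity, and one vector field gives no bound on its distortion. Instead, we use linked periodic orbits to produce a packing of the latent space modeled on a Cayley graph. We then estimate its energy in the manner of Benjamini and Schramm \cite{BS}.

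\section{Limitations and capabilities}\label{sec:results}

Throughout, $M\subset\R^n$ is a connected closed smooth submanifold of dimension $m\geq2$, and the latent space is $\R^m$. A \concept{latent field} is a complete, locally Lipschitz vector field $g$ on $\R^m$. We write
\[
L_g(R)\coloneqq\max\bigl\{1,\ \Lip(g|_{\{|y|\leq R\}})\bigr\}.
\]
A \concept{covering decoder} is a covering map $D\colon\R^m\to M$, not assumed smooth unless we say so. We say that $g$ \concept{lifts} $f$ through $D$ if \eqref{eq:lift} holds, and that $g$ \concept{reproduces} $f$ on $U$ if \eqref{eq:repro} holds.

A preliminary observation explains why we concentrate on covering decoders.

\begin{Prop}\label{prop:cover}
Let $m\geq3$, let $E\colon\R^n\to\R^m$ and $D\colon\R^m\to\R^n$ be continuous, and let $U\subset M$ be nonempty and relatively open. If every smooth vector field on $M$ is reproduced on $U$ by some latent field, then $D$ is a covering decoder.
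\end{Prop}

\begin{proof}
Let $W\subset\R^m$ be the set of points having an open neighborhood that $D$ maps homeomorphically onto an open subset of $M$. By \eqref{eq:repro}, each map $\Phi_g^t\circ E|_U$ is injective. By invariance of domain it is an open embedding, so its image lies in $W$. Fix $x_0\in U$ and let $W_0$ be the component of $W$ containing $E(x_0)$. Give $W_0$ the smooth structure and Riemannian metric pulled back from $M$. Every compact smooth embedded arc starting at $x_0$ is a trajectory of a smooth vector field, so it has a lift to $W_0$ starting at $E(x_0)$. The same is true for starting points near $x_0$.

Suppose that $W_0$ is incomplete. Then some geodesic $\alpha\colon[0,b)\to W_0$ with $b<\infty$ has no limit in $W_0$ as $t\to b$. Its projection extends to $[0,b]$. After discarding an initial part of $\alpha$ and moving $x_0$ slightly, this extension is an embedded arc missing $x_0$. Join $E(x_0)$ to the start of $\alpha$ by a path in $W_0$. Since $m\geq3$, we can perturb this path so that the projection of the concatenation, with its endpoint added, is a smooth embedded arc. This arc lifts, and by uniqueness of lifts $\alpha$ has a limit, a contradiction. So $W_0$ is complete, and the local isometry $D|_{W_0}$ is a covering map.

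If $W_0\neq\R^m$, take a line segment that lies in $W_0$ except for its last point. Since $M$ is closed in $\R^n$, its image under $D$ is a path in $M$. Lifting that path to $W_0$ shows that the last point lies in $W_0$ after all.
\end{proof}

\subsection{Limitations}

In this subsection we assume that $M$ has a covering decoder and that $\pi_1(M)$ is not virtually abelian. The three theorems are proved in Section~\ref{sec:proofs}.

\begin{Th}\label{th:osgood}
If $m\geq3$, there is a smooth vector field $f$ on $M$ such that every latent field $g$ lifting $f$ through any covering decoder satisfies
\[
\int_1^\infty\frac{dR}{R\,L_g(R)}<\infty .
\]
If $m=2$, there are smooth vector fields $f_1,f_2$ on $M$ such that the same inequality holds for $\max\{L_{g_1},L_{g_2}\}$ whenever $g_1,g_2$ lift $f_1,f_2$ through a common covering decoder.
\end{Th}

Since $L_g$ is nondecreasing, it follows that $L_g(R)/\log R\to\infty$.

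Condition \eqref{eq:repro} is much weaker than \eqref{eq:lift}, because it constrains $g$ only along trajectories starting in $E(U)$. The next theorem shows that one trajectory is enough to exclude globally Lipschitz fields. By applying a diffeomorphism of $M$, its initial point can be placed in any given $U$.

\begin{Th}\label{th:traj}
Assume that $m\geq3$. There are a smooth vector field $f$ on $M$ and a point $x_0\in M$ with the following property. If a covering decoder $D$, a latent field $g$ and a point $y_0\in\R^m$ satisfy
\begin{equation}\label{eq:traj}
D(\Phi_g^t(y_0))=\Phi_f^t(x_0)\qquad\text{for all }t\geq0,
\end{equation}
then $g$ is not globally Lipschitz.
\end{Th}

Networks can still approximate this trajectory over any finite horizon \cite[Thm~4]{KS25}. For a fixed decoder, however, their Lipschitz constants must diverge.

\begin{Co}\label{co:approx}
Let $f,x_0$ be as in Theorem~\ref{th:traj}, let $D$ be a covering decoder, and let $D(y_0)=x_0$. If latent fields $g_k$ satisfy $D(\Phi_{g_k}^t(y_0))\to\Phi_f^t(x_0)$ locally uniformly in $t\geq0$, then $\Lip(g_k)\to\infty$.
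\end{Co}

\begin{proof}
Suppose that $\Lip(g_k)\leq L$ along a subsequence. Path lifting is continuous, so the curves $\Phi^t_{g_k}(y_0)$ converge locally uniformly. Fix $t>0$ with $e^{Lt}\leq3/2$. Gr\"onwall's inequality gives $|\Phi_{g_k}^t(y_0)-y_0|\geq t|g_k(y_0)|/2$, so $g_k(y_0)$ is bounded along the subsequence. By the Arzel\`a--Ascoli theorem, a further subsequence converges locally uniformly to an $L$-Lipschitz field. This field satisfies \eqref{eq:traj}, a contradiction.
\end{proof}

In discrete time, the latent map of \cite[Thm~5]{KS25} is a basepoint-preserving lift. It is subject to the same obstruction.

\begin{Th}\label{th:disc}
Assume that $m\geq3$. There is a smooth diffeomorphism $F$ of $M$, with a fixed point $x_0$, having the following property. If $D$ is a covering decoder and $G\colon\R^m\to\R^m$ satisfies $D\circ G=F\circ D$ and fixes a point of $D^{-1}(x_0)$, then $G$ is not globally Lipschitz.
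\end{Th}

\begin{Rem}
Under much stronger hypotheses there is a short argument. Suppose that $D$ is a smooth covering through which \emph{every} smooth field lifts to a globally Lipschitz one. Comparing the lifts of $f$ and $\varphi f$ shows that $|g|\,|d(\varphi\circ D)|$ is bounded for each smooth function $\varphi$. Finitely many choices of $f$ and $\varphi$ then bound $\|dD\|\,\|(dD)^{-1}\|$, and \cite{LP} applies to an oriented cover of $M$. This argument is unavailable for the theorems above. For instance, the field in Theorem~\ref{th:osgood} will vanish on an open set, over which $D$ is unconstrained.
\end{Rem}

\subsection{Capabilities}

Every growth rate not excluded by Theorem~\ref{th:osgood} can be achieved, whatever the fundamental group, and one decoder serves all vector fields.

\begin{Th}\label{th:flex}
Assume that there is a smooth covering map $D_0\colon\R^m\to M$. Let $K\colon[1,\infty)\to[1,\infty)$ be nondecreasing and satisfy \eqref{eq:osgood}. Then there is a smooth, globally Lipschitz covering map $D\colon\R^m\to M$ through which every Lipschitz vector field $f$ on $M$ lifts to a latent field $g$ with
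\[
L_g(R)\leq C_f\,K(R)\qquad\text{for all }R\geq1,
\]
where $C_f$ does not depend on $R$.
\end{Th}

\begin{proof}
We use a radial stretch, the usual source of extremal examples in distortion theory. For $\omega\in\sph^{m-1}$ put
\[
D(e^\zeta\omega)\coloneqq D_0(e^{\rho(\zeta)}\omega),
\]
where $\rho$ is to be chosen.

In the coordinates $(r,\omega)\mapsto e^r\omega$, write the lift of $f$ through $D_0$ as $\dot r=a(r,\omega)$, $\dot\omega=b(r,\omega)$. There is a nondecreasing $\Lambda\colon[0,\infty)\to[1,\infty)$, depending only on $D_0$, such that for $r\geq0$ the functions $a,b$ and their first derivatives (which exist almost everywhere) are bounded by $C_f\Lambda(r)$. We may also assume that $e^r\|dD_0(e^r\omega)\|\leq\Lambda(r)$. The lift through $D$ is
\[
g(e^\zeta\omega)=e^\zeta\,\Psi(\zeta,\omega),\qquad
\Psi(\zeta,\omega)=\frac{a(\rho(\zeta),\omega)}{\rho'(\zeta)}\,\omega+b(\rho(\zeta),\omega),
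\]
and
\begin{equation}\label{eq:cyl}
\|dg\|\leq|\Psi|+|\partial_\zeta\Psi|+\|d_\omega\Psi\|.
\end{equation}
Hence, wherever $\rho\geq0$, $0<\rho'\leq1$ and $|\rho''|\leq\rho'$, we have (enlarging $C_f$)
\begin{equation}\label{eq:bounds}
\|dg\|\leq C_f\,\Lambda(\rho)/\rho',\qquad \|dD\|\leq e^{-\zeta}\Lambda(\rho).
\end{equation}

Put $k(\zeta)=\min\{K(e^\zeta),e^\zeta\}$ for $\zeta\geq0$. This function is nondecreasing and $\int_0^\infty d\zeta/k<\infty$, so $k\to\infty$. Let $\Lambda_j=\Lambda(j+3)$. Choose $0\leq\zeta_1<\zeta_2<\cdots$ such that
\[
\zeta_{j+1}\geq\zeta_j+2,\qquad \frac{\Lambda_j}{k(\zeta_j)}\leq\frac12,\qquad \Lambda_j\int_{\zeta_j}^\infty\frac{d\zeta}{k}\leq\frac12 .
\]
Define $q=0$ on $(-\infty,\zeta_1)$ and $q=\Lambda_j/k+d_j$ on $[\zeta_j,\zeta_{j+1})$, where the constant $d_j\in(0,\frac12]$ makes the integral of $q$ over this interval equal to $1$. Let $Q(\zeta)=\int_{-\infty}^\zeta q$. Then $0\leq q\leq1$ and $Q\to\infty$. Since $Q\leq j$ on the $j$th interval,
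\[
q\geq\Lambda(Q+3)/k\qquad\text{on }[\zeta_1,\infty).
\]

Now let $\rho=Q*\kappa$, where $\kappa(t)=1/(\pi\cosh t)$. We have $\int\kappa=1$, $|\kappa'|\leq\kappa$ and $\int|t|\kappa<2$. So $\rho$ is smooth and nonnegative, and
\[
0<\rho'\leq1,\qquad|\rho''|\leq\rho',\qquad|\rho-Q|\leq2 .
\]
For $\zeta\geq\zeta_1+1$ and $t\in[\zeta-1,\zeta]$ we have $Q(t)+3\geq\rho(\zeta)$ and $k(t)\leq k(\zeta)$. Therefore
\[
\rho'(\zeta)=(q*\kappa)(\zeta)\geq\kappa(1)\,\Lambda(\rho(\zeta))/k(\zeta).
\]
By \eqref{eq:bounds}, outside a compact set $\|dg(y)\|=O(K(|y|))$ almost everywhere and $\|dD\|=O(1)$.

Finally, modify $\rho$ on $(-\infty,0]$, keeping it smooth with $\rho'>0$, so that $\rho(\zeta)-\zeta$ is constant near $-\infty$. The radial stretch is then a diffeomorphism of $\R^m$. So $D$ is a smooth covering and $g$ is locally Lipschitz, and $g$ is complete by path lifting. The stated bounds follow because balls are convex.
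\end{proof}

As in \cite[Thm~4]{KS25}, local sections of this decoder provide smooth encoders satisfying \eqref{eq:repro} outside sets of arbitrarily small measure. We can now answer the question in the introduction.

\begin{Co}\label{co:torus}
Assume that $m\geq3$ and $m\neq4$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are continuous maps $E\colon\R^n\to\R^m$, $D\colon\R^m\to\R^n$ and a nonempty relatively open $U\subset M$ such that every smooth vector field on $M$ is reproduced on $U$ by a globally Lipschitz latent field.
\item[(ii)] Each forward trajectory of each smooth vector field on $M$ is the image, under some covering decoder, of a trajectory of some globally Lipschitz latent field.
\item[(iii)] $M$ is smoothly covered by the torus $\T^m=\R^m/\Z^m$.
\end{enumerate}
In this case $E$ and $D$ can be chosen smooth, with $M\setminus U$ of arbitrarily small measure.
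\end{Co}

\begin{proof}
Assume (iii), and let $D$ be the composition $\R^m\to\T^m\to M$. Lifts through $D$ are periodic and hence globally Lipschitz. Together with \cite[Thms~3, 4]{KS25}, this gives (i) and the last sentence. Proposition~\ref{prop:cover} shows that (i) implies (ii).

Assume (ii). Then $M$ is aspherical, and $\pi_1(M)$ is virtually abelian by Theorem~\ref{th:traj}. So a finite cover of $M$ is homotopy equivalent to $\T^m$. For $m\neq4$, every closed smooth manifold homotopy equivalent to $\T^m$ has a finite cover diffeomorphic to $\T^m$. For $m=3$ this follows from Perelman's proof of the Poincar\'e conjecture and \cite{Wa}. For $m\geq5$, a finite cover is PL homeomorphic to $\T^m$ by \cite{HS}, and a further finite cover is diffeomorphic to $\T^m$ by Davis's appendix to \cite{FKS}.
\end{proof}

\begin{Rem}
For $m=4$, the proof shows that \textup{(iii)}$\Rightarrow$\textup{(i)}$\Rightarrow$\textup{(ii)}, and that \textup{(ii)} forces a finite cover of $M$ to be a homotopy torus. For $m=2$, Theorem~\ref{th:osgood} shows that all smooth fields lift to globally Lipschitz fields through one covering decoder exactly when $M$ is the torus or the Klein bottle.
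\end{Rem}

\section{Proofs of Theorems~\ref{th:osgood}, \ref{th:traj} and \ref{th:disc}}\label{sec:proofs}

Assume that $M$ has a covering decoder. Let $p\colon\tM\to M$ be the smooth universal cover and $\Gamma$ its deck group, with identity $e$. Let $A\subset\Gamma\setminus\{e\}$ be a finite symmetric generating set. Any covering decoder $D$ identifies $\tM$ homeomorphically with $\R^m$ in such a way that $p=D$. We construct the dynamics without reference to $D$, and use this identification only for the estimates. The letter $C$ denotes constants independent of $\gamma\in\Gamma$ and of the parameter $T$ below.

\subsection{Two criteria for the fundamental group}

The first lemma combines standard facts about growth of groups. Its last step is also used in \cite{LP}.

\begin{Lem}\label{lem:group}
Suppose that $u\colon\Gamma\to[0,\infty)$ has finite sublevel sets, and that $u_T\coloneqq\min\{u,T\}$ satisfies
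\begin{equation}\label{eq:energy}
\sum_{\gamma\in\Gamma}\sum_{s\in A}\bigl(u_T(\gamma s)-u_T(\gamma)\bigr)_+^m\leq CT\qquad\text{for all }T\geq1 .
\end{equation}
Then $\Gamma$ is virtually abelian.
\end{Lem}

\begin{proof}
Let $V(r)$ be the number of elements of word length at most $r$. Suppose first that $V(r)\geq cr^{m+1}$ for some $c>0$ and all $r\geq1$. The isoperimetric inequality for groups \cite{CS} then gives
\[
\|v\|_{(m+1)/m}\leq C\sum_{\gamma,s}|v(\gamma s)-v(\gamma)|
\]
for all finitely supported $v\geq0$. Applying this to $v^{m^2}$ and using H\"older's inequality yields
\[
\|v\|_{m(m+1)}\leq C\Bigl(\sum_{\gamma,s}|v(\gamma s)-v(\gamma)|^m\Bigr)^{1/m}.
\]
Take $v=T-u_T$. Since $A$ is symmetric, the last sum is twice the sum in \eqref{eq:energy}. Thus $T-u(e)\leq CT^{1/m}$ for all $T\geq1$, which is false.

Hence $\liminf V(r)/r^{m+1}=0$. By Gromov's theorem, in the version that requires a polynomial bound only for infinitely many $r$ \cite{DW}, $\Gamma$ has a nilpotent subgroup $\Gamma_0$ of finite index. Let $n_j$ be the rank of the $j$th quotient of its lower central series. Since $\Gamma_0$ is the fundamental group of a closed aspherical $m$-manifold, it is torsion-free of cohomological dimension $m$. So $\sum n_j=m$ \cite[Ch.~VIII]{Br}. By the Bass--Guivarc'h formula \cite{Ba}, $V(r)$ is comparable to $r^{\sum jn_j}$, so $\sum jn_j\leq m$. Therefore $n_j=0$ for $j\geq2$. The commutator subgroup of $\Gamma_0$ is then finite, and hence trivial.
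\end{proof}

The second is a variant of the packing argument in \cite{BS}.

\begin{Lem}\label{lem:pack}
Suppose that open balls $B(y_\gamma,\varrho_\gamma)\subset\R^m$, $\gamma\in\Gamma$, have positive radii and bounded overlap, that $|y_\gamma|\to\infty$, and that
\begin{equation}\label{eq:chain}
|y_{\gamma s}|\leq|y_\gamma|+C\varrho_\gamma\qquad(\gamma\in\Gamma,\ s\in A).
\end{equation}
Then $\Gamma$ is virtually abelian.
\end{Lem}

\begin{proof}
Put $u(\gamma)=\log\max\{1,|y_\gamma|\}$. Only finitely many of the balls contain the origin, so $|y_\gamma|\geq\max\{2,\varrho_\gamma\}$ with finitely many exceptions. The exceptions contribute a bounded amount to \eqref{eq:energy}, and elements with $u(\gamma)\geq T$ contribute nothing. Every other $\gamma$ contributes at most
\[
C\Bigl(\frac{\varrho_\gamma}{|y_\gamma|}\Bigr)^m\leq C\int_{B(y_\gamma,\varrho_\gamma/2)}\frac{dy}{|y|^m}.
\]
These domains have bounded overlap and lie in $\{1\leq|y|\leq2e^T\}$. So the total is at most $CT$, and Lemma~\ref{lem:group} applies.
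\end{proof}

\subsection{A tube linked with its translates}

In this subsection $m\geq3$. We write $\lk$ for the mod $2$ linking number of a loop and a disjoint $(m-2)$-cycle in $\tM$. It is unchanged by a homotopy of either one in the complement of the other. When $m>3$ two circles cannot link, so we use a submanifold of codimension two that is filled by circles.

\begin{Lem}\label{lem:tube}
There is a smooth embedding $\iota\colon(\R/\Z)\times\sph^{m-3}\times\R^2\to M$ having a lift $\tilde\iota$ to $\tM$ with the following property. Put
\[
c_\omega=\tilde\iota\bigl((\R/\Z)\times\{\omega\}\times\{0\}\bigr),\qquad S=\bigcup_{\omega\in\sph^{m-3}}c_\omega .
\]
For all $\omega$ and all $\gamma\neq e$, we have $\lk(c_\omega,\gamma S)=1$ if and only if $\gamma\in A$.
\end{Lem}

\begin{proof}
We build a closed ribbon whose narrow part passes through its wide part once for each generator. Fix a chart of $M$ with coordinates $(t,z,\nu)\in\R\times\R^{m-2}\times\R$, and fix a lift of the chart to $\tM$, indicated by a tilde. Let $\B\subset\R^{m-2}$ be the closed unit ball, and put
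\[
P=[-2,2]\times\B\times\{0\},\qquad I_e=[-3,3]\times\{0\}\times\{0\}.
\]
For $s\in A$, choose distinct points $q_s=(t_s,z_s,0)$ with $|t_s|<1$ and $0<|z_s|<1$. Let $I_s$ be a short segment in the $\nu$ direction centered at $q_s$.

The set $p^{-1}(P)$ is a locally finite union of disjoint smooth $(m-1)$-discs, so its complement is connected. Join the segments $s\tilde I_s$, $s\in A\cup\{e\}$, into a loop by paths in this complement. Since $m\geq3$, we may arrange that the loop projects to a smooth embedded circle $c\colon\R/\Z\to M$.

The circle $c$ is null-homotopic, so its normal bundle is trivial. Choose a tubular neighborhood $(\theta,z,\nu)\mapsto j(\theta,z,\nu)$ such that $j(\theta,z,\nu)=(t,z,\nu)$ whenever $c(\theta)=(t,0,0)$ with $|t|\leq5/2$. For small $\varepsilon>0$, let $\lambda\colon[-2,2]\to[\varepsilon,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $\varepsilon$ near $\pm2$. Define an immersion $\Delta\colon(\R/\Z)\times\B\to M$ by
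\[
\Delta(\theta,z)=
\begin{cases}
(t,\lambda(t)z,0)&\text{if }c(\theta)=(t,0,0),\ |t|\leq2\quad\text{(the wide part)},\\
j(\theta,\varepsilon z,0)&\text{otherwise}\quad\text{(the narrow part)}.
\end{cases}
\]
For small $\varepsilon$, double points occur only near the points $q_s$, where the narrow part crosses the interior of the wide part. So $\Delta$ embeds the boundary $(\R/\Z)\times\sph^{m-3}$. Since $\Delta$ is two-sided, this boundary has trivial normal bundle. Let $\iota$ be a tubular neighborhood of it.

The loop constructed in $\tM$ determines lifts $\tilde\Delta$ and $\tilde\iota$, and $S$ is the boundary of $\tilde\Delta$. For $\gamma\neq e$, the circle $c_\omega$ crosses $\gamma\tilde\Delta$ once, transversally, if $\gamma\in A$, and misses it otherwise.
\end{proof}

We use coordinates $(\theta,\omega,w)$ on the image of $\iota$ and on its lifts, which are pairwise disjoint and which we call \concept{tubes}. Once $\tM$ is identified with $\R^m$, the lemma has the following consequence.
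\begin{quote}
$(*)$ If a convex set contains a loop that lies in the tube around $\gamma S$ and is homotopic there to some $\gamma c_\omega$, then it meets $\gamma sS$ for every $s\in A$.
\end{quote}
Indeed, the loop would otherwise be contractible in the complement of $\gamma sS$.

Fix a smooth $\beta\colon[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Put
\begin{equation}\label{eq:f0}
f_0=\beta(|w|)\,\partial_\theta,\qquad\Omega=\tilde\iota(\{|w|<1\}),
\end{equation}
and extend $f_0$ by zero to $M$. The lifted flow fixes each boundary $\partial(\gamma\Omega)$ pointwise, and the circles $\gamma c_\omega$ are orbits of period $1$.

\subsection{Proof of Theorem~\ref{th:osgood}}

A trajectory enclosed by equilibria can move quickly only where its enclosure is thick, and there is limited room for thick disjoint enclosures. The next lemma makes this precise.

\begin{Lem}\label{lem:osc}
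Let $g$ be a latent field and let $L\geq L_g$ be nondecreasing. Let $\Omega_j\subset\R^m$ be disjoint bounded open sets with $g=0$ on $\partial\Omega_j$, and let $c_j\colon[0,1]\to\Omega_j$ be trajectories of $g$. Put
\[
\tau(r)=\int_1^{\max\{1,r\}}\frac{dR}{R\,L(2R)},
\]
and let $a_j$ be the oscillation of $\min\{\tau(|c_j(t)|),T\}$ over $t\in[0,1]$. Then $\sum_ja_j^m\leq CT$, where $C$ depends only on $m$ and $|g(0)|$.
\end{Lem}

\begin{proof}
For $r\geq1$ define
\[
\vartheta_j(r)=\max_{|y|=r}\ \min\bigl\{1,\ \dist(y,\R^m\setminus\Omega_j)/r\bigr\}.
\]
The set $\Omega_j$ contains a cap of the sphere $\{|y|=r\}$ whose area is at least a dimensional constant times $(r\vartheta_j(r))^{m-1}$. These caps are disjoint, so
\begin{equation}\label{eq:caps}
\sum_j\vartheta_j(r)^{m-1}\leq C .
\end{equation}
Put $C_0=1+|g(0)|$. We claim that, for $y\in\Omega_j$ with $|y|=r\geq1$,
\begin{equation}\label{eq:speed}
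|g(y)|\leq C_0\,r\,L(2r)\,\vartheta_j(r).
\end{equation}
If $\dist(y,\partial\Omega_j)\leq r$, compare $g(y)$ with the value $0$ at a nearest boundary point. Otherwise $\vartheta_j(r)=1$, and we compare $g(y)$ with $g(0)$.

Let $J_j$ be the interval of values $r$ of $|c_j|$ for which $r\geq1$ and $\tau(r)\leq T$. Then $a_j=\int_{J_j}d\tau$, and $\vartheta_j>0$ on $J_j$. The trajectory attains every radius in $J_j$ within one unit of time. So a change of variables and \eqref{eq:speed} give $\int_{J_j}d\tau/\vartheta_j\leq C_0$. By H\"older's inequality,
\[
a_j^m\leq\Bigl(\int_{J_j}\frac{d\tau}{\vartheta_j}\Bigr)^{m-1}\int_{J_j}\vartheta_j^{m-1}\,d\tau
\leq C_0^{m-1}\int_{\{r\geq1,\ \tau(r)\leq T\}}\vartheta_j^{m-1}\,d\tau .
\]
Now sum over $j$ and use \eqref{eq:caps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:osgood}]
Let $m\geq3$ and take $f=f_0$. Suppose that $g$ lifts $f$ through a covering decoder and that the integral in the theorem diverges. By uniqueness of path lifting, $\Phi_g$ is the lifted flow on $\tM=\R^m$. Take $L=L_g$, so that $\tau(r)\to\infty$.

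Let $y_\gamma$ be a point of $\gamma S$ nearest to the origin, and put $u(\gamma)=\tau(|y_\gamma|)$. The sublevel sets of $u$ are finite because $\Gamma$ acts properly. Apply Lemma~\ref{lem:osc} to the sets $\gamma\Omega$ and the closed orbits $c_\gamma(t)=\Phi_g^t(y_\gamma)$. By $(*)$, the closed ball about the origin of radius $\max|c_\gamma|$ meets $\gamma sS$ for each $s\in A$. Hence
\[
u_T(\gamma s)\leq u_T(\gamma)+a_\gamma .
\]
So \eqref{eq:energy} holds, and Lemma~\ref{lem:group} contradicts the assumption on $\pi_1(M)$.

Now let $m=2$. Present $M$ as a polygon with sides identified and a single vertex. Let $c^1$ be a small circle about the vertex. Let $c^2$ be the boundary of the polygon, pushed inward and smoothed, and kept close enough to that boundary to cross $c^1$ at every corner. Both curves bound discs. As in \eqref{eq:f0}, choose $f_i$ supported inside an annulus around $c^i$, with $c^i$ as an orbit of period $1$.

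Let $X$ be the union of a lift of $c^1$ and a lift of $c^2$ that intersect. The incidence graph of vertices and polygons in $\tM$ is connected, so $\bigcup_\gamma\gamma X$ is connected. We may therefore take $A=\{s\neq e: X\cap sX\neq\varnothing\}$. Suppose that the integral diverges for $L=\max\{L_{g_1},L_{g_2}\}$, and put $u(\gamma)=\min_{y\in\gamma X}\tau(|y|)$. Then
\[
u_T(\gamma s)\leq u_T(\gamma)+a_\gamma^1+a_\gamma^2,
\]
where $a^1_\gamma,a^2_\gamma$ are the oscillations along the two orbits in $\gamma X$. Applying Lemma~\ref{lem:osc} to $g_1$ and $g_2$ separately gives \eqref{eq:energy}, and the same contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:traj}}

The orbits in the preceding proof are enclosed by equilibria, so an outside trajectory cannot approach them. We replace the enclosures by sets of equilibria of codimension two, and construct a trajectory that accumulates on all the relevant sets.

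\begin{proof}[Proof of Theorem~\ref{th:traj}]
\emph{Step 1: a hypersurface.}
Let $N=\iota(\{|w|\leq1\})$. On $\partial N$ use the coordinates $(\theta,\omega,\varphi)$, where $\varphi=\arg w\in(-\pi,\pi]$. The set $\tilde\iota(\{|w|=1,\ |\varphi|>2\})$ has two components if $m=3$ and one otherwise. For each ordered pair $Y,Y'$ of components and each $s\in A\cup\{e\}$, choose a path from $Y$ to $sY'$. The paths can be chosen outside $p^{-1}(\operatorname{int}N)$, because $N$ is a tubular neighborhood of a submanifold of codimension two. Since $m\geq3$, we may assume that they project to disjoint embedded arcs, meeting $\partial N$ transversally and only at their ends.

Attach thin $1$-handles to $N$ along these arcs, and let $H$ be the smoothed boundary of the result. It is a closed two-sided hypersurface containing the region $\{|\varphi|\leq2\}$ of $\partial N$. Put $H_0=H\setminus\{|\varphi|\leq1\}$. Removing the feet of the handles does not disconnect any component of $\{|\varphi|>1\}$, and $A$ generates $\Gamma$. Hence $p^{-1}(H_0)$ is connected.

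Let $h=\beta(|\varphi|)\partial_\theta$, extended by zero to $H$. It vanishes on $H_0$. Let $\Sigma$ and $Z$ be the lifts by $\tilde\iota$ of $\{\varphi=0\}$ and $\{\varphi=3/2\}$, respectively. For the lifted flow of $h$, the set $\Sigma$ is filled by circles of period $1$, and $Z$ consists of equilibria. Both sets can be moved radially onto $S$ inside their tube. So by Lemma~\ref{lem:tube}, if $c$ is one of the circles in $\gamma\Sigma$ and $\delta\neq\gamma$, then
\begin{equation}\label{eq:links}
\lk(c,\delta\Sigma)=\lk(c,\delta Z)=
\begin{cases}1&\text{if }\gamma^{-1}\delta\in A,\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 2: the trajectory.}
Identify a neighborhood of $H$ with $H\times(-2,2)$, with last coordinate $\eta$. Let $\chi(\eta)$ be a compactly supported cutoff equal to $1$ on $[-1,1]$. Put $J_k=[4^{-k},2\cdot4^{-k}]$ for $k\geq1$. Choose smooth functions $\psi_k\geq0$, compactly supported in $(0,1)$, such that $\psi_k=1$ on $J_k$, $\psi_k=0$ on $J_l$ for $l\neq k$, and at each point of $(0,\frac12]$ some $\psi_k$ is positive. We will take
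\[
f=\chi(\eta)\,h+\sum_{k\geq1}\varepsilon_k\bigl(v_k-\psi_k(\eta)\,\partial_\eta\bigr).
\]
Here $v_k$ is a smooth field tangent to the slices $H\times\{\eta\}$ and supported in $H\times\operatorname{int}J_k$. After choosing $v_k$, we choose $\varepsilon_k>0$ so that the $k$th summand has $C^k$ norm at most $2^{-k}$. Then $f$ is smooth on $M$ and equals $h$ on $H\times\{0\}$.

Take $x_0\in H_0\times\{\frac12\}$, and let $(\xi(t),\eta(t))\in p^{-1}(H)\times(0,1)$ be a lift of its forward trajectory. The coordinate $\eta(t)$ decreases to $0$, crossing $J_1,J_2,\ldots$ in turn. We will arrange that $\xi\in p^{-1}(H_0)$ at the end of each crossing. Then $\xi$ stays constant until the next crossing begins.

As \emph{targets}, take a countable dense set of points in $\bigcup_\gamma\gamma Z$, and a countable family of the circles in $\bigcup_\gamma\gamma\Sigma$ with dense union. List the targets so that each occurs infinitely often. Inductively, we choose $v_k$ so that $\xi$ meets the $k$th target while $\eta\in J_k$.

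Suppose that the target is a point. Join the current value of $\xi$ to it by a smooth path in $p^{-1}(H_0)$, parametrized by decreasing $\eta\in J_k$ and constant near its ends. Let $\alpha(\eta)$ be the projection of this path to $H$. The graph of $\alpha$ is embedded in $H\times J_k$, so $-d\alpha/d\eta$ extends to an admissible field $v_k$. Since $h$ vanishes along $\alpha$, the trajectory follows this graph for any value of $\varepsilon_k$.

Suppose that the target is a circle. Use the upper half of $J_k$, in the same way, to bring $\xi$ to a point with $\varphi=-3/2$, in the same tube and with the same value of $\omega$ as the target. On the lower half, let $v_k=b(\eta)\partial_\varphi$ for $|\varphi|\leq3/2$, cut off inside $\{|\varphi|<2\}$. Here $b\geq0$ is a bump function with integral $3$. The field $h$ changes only $\theta$. So $\omega$ stays constant while $\varphi$ runs from $-3/2$ to $3/2$, and $\xi$ meets the target and ends in $p^{-1}(H_0)$. The final value of $\theta$ depends on $\varepsilon_k$, which is fixed before $v_{k+1}$ is chosen.

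The closure of the lifted trajectory meets every target, since targets are compact and are visited at levels $\eta\to0$. The closure is also forward invariant. It therefore contains $\gamma\Sigma$ and $\gamma Z$ for all $\gamma$.

\emph{Step 3: a packing.}
Suppose that \eqref{eq:traj} holds and that $g$ is $L$-Lipschitz, with $L>0$. Identify $\tM$ with $\R^m$ so that $p=D$ and the lifted trajectory starts at $y_0$. For $t\geq0$, the map $\Phi_g^t$ agrees with the lifted flow on this trajectory, and hence on its closure. So $g=0$ on every $\gamma Z$, and the circles in $\gamma\Sigma$ are orbits of $g$ of period $1$.

Let $y_\gamma$ be a point of $\gamma\Sigma$ nearest to the origin, so that $|y_\gamma|\to\infty$. Put
\[
c_\gamma(t)=\Phi_g^t(y_\gamma),\qquad\varrho_\gamma=\frac{|g(y_\gamma)|}{2Le^{2L}}>0 .
\]
By Gr\"onwall's inequality,
\[
e^{-L}|g(y_\gamma)|\leq|g(c_\gamma(t))|\leq e^L|g(y_\gamma)|\qquad(0\leq t\leq1).
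\]
So $c_\gamma$ lies in the closed ball of radius $e^L|g(y_\gamma)|$ about $y_\gamma$. By \eqref{eq:links}, this ball meets $\gamma s\Sigma$ for each $s\in A$. This proves \eqref{eq:chain}.

It remains to bound the overlap. Suppose that $B(y_\gamma,\varrho_\gamma)$ meets $B(y_{\gamma'},\varrho_{\gamma'})$, where $\varrho_{\gamma'}\leq\varrho_\gamma$. For $0\leq t\leq1$,
\[
|c_\gamma(t)-c_{\gamma'}(t)|<2e^L\varrho_\gamma\leq|g(c_\gamma(t))|/L .
\]
Thus $g$ has no zero on the segment from $c_\gamma(t)$ to $c_{\gamma'}(t)$, and the straight-line homotopy between the two loops avoids every $\delta Z$. Fix $s\in A$. Then $\lk(c_{\gamma'},\gamma sZ)=\lk(c_\gamma,\gamma sZ)=1$, and \eqref{eq:links} gives $(\gamma')^{-1}\gamma s\in A\cup\{e\}$. So $\gamma$ and $\gamma'$ are at word distance at most $2$. The overlap is therefore bounded, and Lemma~\ref{lem:pack} contradicts the assumption on $\pi_1(M)$.
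\end{proof}

\subsection{Proof of Theorem~\ref{th:disc}}

\begin{proof}
Let $F=\Phi_{f_0}^1$ and choose $x_0\notin p(\Omega)$. Suppose that $G$ is as in the theorem and is $L$-Lipschitz, with $L\geq1$. By uniqueness of lifts, $G$ is the time-one map of the lifted flow. In each tube it is given by
\[
(\theta,\omega,w)\mapsto(\theta+\beta(|w|),\omega,w).
\]
Let $y_\gamma$ be a point of $\gamma S$ nearest to the origin, and put $\varrho_\gamma=\dist(y_\gamma,\partial(\gamma\Omega))$. The balls $B(y_\gamma,\varrho_\gamma)$ are disjoint.

Let $\alpha$ be a shortest segment from $y_\gamma$ to $\partial(\gamma\Omega)$. The map $G$ fixes both of its ends, so $\alpha$ followed by the reverse of $G\circ\alpha$ is a loop in the tube. This loop winds once in $\theta$, while its other coordinates retrace a single path. It is therefore homotopic in the tube to some $\gamma c_\omega$. It also lies within distance $L\varrho_\gamma$ of $y_\gamma$. So $(*)$ gives \eqref{eq:chain}, and Lemma~\ref{lem:pack} yields a contradiction.
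\end{proof}

\section{A hyperbolic example}

Let $M$ be a closed hyperbolic manifold, for instance a surface of genus two. Here decoders close to the threshold can be written down explicitly. Use geodesic polar coordinates $(r,\omega)$ on $\tM=\mathbb H^m$, and write a lifted smooth field as $\dot r=a$, $\dot\omega=b$. The field and its covariant derivative are bounded for the metric $dr^2+\sinh^2r\,d\omega^2$. So for $r\geq1$,
\[
|a|+|\partial_ra|+\|d_\omega b\|\leq C,\qquad\|d_\omega a\|\leq Ce^r,\qquad|b|+|\partial_rb|\leq Ce^{-r}.
\]
Place the point $(r,\omega)$ at the latent position $R\omega$, where $\log R=\sigma(r)$ and $\sigma'>0$. Then \eqref{eq:cyl}, with $\Psi=\sigma'a\,\omega+b$, gives
\[
\|dg\|\leq C\Bigl(1+\sigma'e^r+\frac{|\sigma''|}{\sigma'}+\frac{e^{-r}}{\sigma'}\Bigr).
\]
For $\varepsilon>0$ this leads to the following bounds.
\[
\begin{array}{c|c}
\text{Latent radius for large }r&\text{Bound on }L_g(R)\\\hline
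R=r\ \ \text{(exponential map)}&O(e^R/R)\\
R=e^r&O(R)\\
\log R=e^{r/\varepsilon}&O\bigl((\log R)^{1+\varepsilon}\bigr)\\
\log\log R=e^{r/\varepsilon}&O\bigl(\log R\,(\log\log R)^{1+\varepsilon}\bigr)
\end{array}
\]
By Theorem~\ref{th:osgood}, no covering decoder, radial or otherwise, achieves $O(\log R\,\log\log R)$ for all smooth fields.

The Poincar\'e ball model, $R=\tanh(r/2)$, has $\sigma'=1/\sinh r$ and does give a bounded derivative. However, it fills only the open unit ball, and its decoder has no limit along any radius. The obstruction thus depends on the decoder being continuous on the whole latent space.

\section{Conclusions and Discussion}

A Euclidean covering space is enough for exact autoencoding over all time, but it is not enough when the latent field must be globally Lipschitz. In latent dimension $m\geq3$, $m\neq4$, that requirement singles out the manifolds covered by tori. The circle used in the numerical example of \cite{KS25} is itself a torus, so the obstruction does not appear there. When the fundamental group is not virtually abelian, the possible growth of the latent Lipschitz constants is described by \eqref{eq:osgood} and depends on nothing else about the manifold.

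The threshold has a dynamical meaning. We have $|g(y)|\leq|g(0)|+|y|L_g(|y|)$, and the Osgood--Wintner criterion deduces completeness from this bound precisely when $\int^\infty dR/(RL_g(R))=\infty$. The lift in Theorem~\ref{th:osgood} is complete, but there are no latent coordinates in which its Lipschitz constants certify this.

Three questions remain open. For surfaces we used two vector fields and the full identity \eqref{eq:lift}, and we do not know whether one field, or \eqref{eq:repro} alone, suffices. In higher dimensions the sharp threshold is proved for \eqref{eq:lift}, while under \eqref{eq:repro} alone we have excluded only bounded Lipschitz constants. Finally, Corollary~\ref{co:torus} would extend to $m=4$ if every smooth homotopy $4$-torus had a standard finite cover.

\begin{thebibliography}{FKS13}

\bibitem[Bas72]{Ba} H. Bass, \emph{The degree of polynomial growth of finitely generated nilpotent groups}, Proc. London Math. Soc. (3) \textbf{25} (1972), 603--614.

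\bibitem[BS13]{BS} I. Benjamini and O. Schramm, \emph{Lack of sphere packing of graphs via non-linear potential theory}, J. Topol. Anal. \textbf{5} (2013); arXiv:0910.3071.

\bibitem[Bro82]{Br} K. S. Brown, \emph{Cohomology of groups}, Springer, 1982.

\bibitem[CS93]{CS} T. Coulhon and L. Saloff-Coste, \emph{Isop\'erim\'etrie pour les groupes et les vari\'et\'es}, Rev. Mat. Iberoamericana \textbf{9} (1993), 293--314.

\bibitem[DW84]{DW} L. van den Dries and A. J. Wilkie, \emph{Gromov's theorem on groups of polynomial growth and elementary logic}, J. Algebra \textbf{89} (1984), 349--374.

\bibitem[FKS13]{FKS} D. Fisher, B. Kalinin and R. Spatzier, \emph{Global rigidity of higher rank Anosov actions on tori and nilmanifolds}, with an appendix by J. F. Davis, J. Amer. Math. Soc. \textbf{26} (2013), 167--198.

\bibitem[HP04]{HP} I. Holopainen and P. Pankka, \emph{Mappings of finite distortion: global homeomorphism theorem}, Ann. Acad. Sci. Fenn. Math. \textbf{29} (2004), 59--80.

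\bibitem[HS69]{HS} W. C. Hsiang and J. L. Shaneson, \emph{Fake tori, the annulus conjecture, and the conjectures of Kirby}, Proc. Nat. Acad. Sci. USA \textbf{62} (1969), 687--691.

\bibitem[KS24]{KS24} M. D. Kvalheim and E. D. Sontag, \emph{Why should autoencoders work?}, Trans. Mach. Learn. Res. (2024); arXiv:2310.02250.

\bibitem[KS25]{KS25} M. D. Kvalheim and E. D. Sontag, \emph{Autoencoding dynamics: topological limitations and capabilities}, arXiv:2511.04807 (2025).

\bibitem[LP16]{LP} R. Luisto and P. Pankka, \emph{Rigidity of extremal quasiregularly elliptic manifolds}, Groups Geom. Dyn. \textbf{10} (2016); arXiv:1307.7940.

\bibitem[MP24]{MP} F. Manin and E. Prywes, \emph{On elliptic and quasiregularly elliptic manifolds}, arXiv:2410.19121 (2024).

\bibitem[VSC92]{VSC} N. Th. Varopoulos, L. Saloff-Coste and T. Coulhon, \emph{Analysis and geometry on groups}, Cambridge University Press, 1992.

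\bibitem[Wal68]{Wa} F. Waldhausen, \emph{On irreducible 3-manifolds which are sufficiently large}, Ann. of Math. (2) \textbf{87} (1968), 56--88.

\bibitem[Zor68]{Zo} V. A. Zorich, \emph{On the admissible order of growth of the quasiconformality characteristic in M. A. Lavrent'ev's theorem}, Dokl. Akad. Nauk SSSR \textbf{181} (1968).

\end{thebibliography}

\end{document}
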